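# Federated Over-Air Robust Subspace Tracking with Minimum Transmit Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of a drifting $r$-dimensional subspace of $\mathbb R^n$ from incomplete, outlier-corrupted data held by $K$ nodes that share a noisy additive channel. The existing guarantee, due to Narayanamurthy, Vaswani and Ramamoorthy, has an error floor proportional to the drift $\Delta$. Its channel noise condition also forces the transmit energy to grow like $1/\epsilon^2$ at accuracy $\epsilon$. We give an algorithm with no drift floor whose energy grows like $\log(\Delta/\epsilon)$, and a matching lower bound for all interactive schemes. For slow drift and $\alpha$ well-spread columns divided equally among the nodes, we also determine the leading constant. With channel noise variance $\sigma_c^2$, the minimum energy per time step is asymptotically $2\sigma_c^2\,r(n-r)\log(\Delta/\epsilon)/\min(K,\alpha/r)$.

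## 1 Introduction

Robust subspace tracking with missing data (RST-miss) asks for a running estimate of a changing subspace when some entries of each data vector are absent and others are grossly wrong. In the federated over-air version, the vectors are held by $K$ nodes. The nodes transmit simultaneously, and a server receives the sum of their signals plus Gaussian noise of variance $\sigma_c^2$.

Narayanamurthy, Vaswani and Ramamoorthy [1] proved the first guarantee for this problem. Let $\Delta$ bound the subspace change per step, let $\zeta$ be the relative modeling error, and let $\lambda^-$ be the smallest signal eigenvalue. Their main theorem bounds the error at time $t$ by
$$\max\big(0.3^{t-1}\epsilon_{\rm init}+0.5\Delta,\ \zeta\big),\qquad\text{provided that}\qquad \sigma_c\le \frac{\zeta\lambda^-}{10\sqrt n}. \tag{1}$$

This bound never falls below $\Delta/2$, even for exactly low-rank data. It also requires the channel noise to shrink with the target error. Because nodes can amplify their signals, the second requirement is really a requirement on transmit energy. We determine how much energy is needed.

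**Related Work.** Centralized guarantees for piecewise constant subspaces appear in [2, 3], and [1] extends them to continual drift. The federated step of [1] is a noisy power method [4, 5]. The recent accelerated analysis of that method [6] still needs perturbations of order $\epsilon$ to reach accuracy $\epsilon$. Federated matrix completion [7] and quantized distributed PCA [8] have been analyzed for a fixed subspace and error-free links.

Sending only the receiver's current error, with growing amplification, is the idea of Schalkwijk and Kailath [9]. Growing amplification is also used in over-air gradient methods [10]. The closest work on energy is by Jain et al. [11], who find the energy–distortion function for one transmitter and give bounds for two; see also [12]. Our converse is related in spirit to dependence-balance bounds [13], which limit the correlation that feedback can create. We know of no earlier energy characterization for federated PCA or subspace tracking.

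**Contributions.** First, Theorem 3.2 strengthens (1) under data assumptions of the same form. It removes the drift floor and allows every $\sigma_c$, at an energy cost logarithmic in $\Delta/\epsilon$. Second, Theorem 4.1 shows that, for bounded incoherence and condition number and comparable node sizes, no scheme can improve this cost by more than a constant factor. Third, Theorem 3.4 attains the leading constant of the lower bound under additional regularity. In particular, the energy gain from superposing $K$ transmissions is $\min(K,\alpha/r)$. It saturates once each node holds only $r$ columns.

**Paper organization.** Sec. 2 formulates the problem. Sec. 3 gives the algorithm and its guarantees, Sec. 4 proves the lower bound, and Sec. 5 concludes. Four supporting lemmas are proved in Appendix A.

## 2 Notation and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between uses. For symmetric matrices, $M=(1\pm x)M'$ means $(1-x)M'\preceq M\preceq(1+x)M'$. The matrix $I_{\mathcal T}$ consists of the columns of $I$ indexed by $\mathcal T$.

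Throughout, $r\le n/2$ and $d:=r(n-r)$, so $nr\le 2d$. For $n\times r$ matrices with orthonormal columns, let
$$\mathrm{dist}(P,P')=\|(I-PP^\top)P'\|,\qquad \mathrm{rms}(P,P')=r^{-1/2}\|(I-PP^\top)P'\|_F .$$
Both are metrics on subspaces, and $\mathrm{rms}\le\mathrm{dist}\le\sqrt r\,\mathrm{rms}$.

### 2.2 Robust ST-miss

At each time $t$ there are $\alpha$ new columns
$$\tilde\ell_i=P_ta_i+v_i,\qquad y_i=\tilde\ell_i-I_{\mathcal M_i}I_{\mathcal M_i}^\top\tilde\ell_i+s_i,\qquad i=1,\dots,\alpha .$$
Here $P_t$ has orthonormal columns, $v_i$ is modeling error, $\mathcal M_i$ is the known set of missing entries, and $s_i$ is an outlier vector supported outside $\mathcal M_i$. Put $\mathcal T_i=\mathcal M_i\cup\mathrm{supp}(s_i)$. The matrices $P_t$ and the sets $\mathcal T_i$ are nonrandom.

Each $y_i$ is observed by one node, and no node receives more than $m$ columns per step. For a matrix with $\alpha$ columns, the subscript $k$ selects the columns of node $k$.

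### 2.3 Over-air communication and energy

In each channel use, node $k$ sends a real number $x_k$. The server receives $\sum_kx_k$ plus independent $\mathcal N(0,\sigma_c^2)$ noise. As in [1], broadcasts from the server are noiseless. The *energy* $\mathcal E_t$ is the sum of $x_k^2$ over all nodes and all channel uses at time $t$.

A *scheme* uses the channel any finite number of times per step. Each symbol may depend arbitrarily on the sender's data so far, on all earlier channel outputs, and on random seeds. The server outputs $\hat P_t$ before the next batch arrives.

Our algorithm uses one primitive. If node $k$ holds a matrix $F_k$ and sends $(\sigma_c/\nu)F_k$, then after rescaling the server has
$$\mathrm{Air}_\nu(F_k):=\sum_kF_k+\nu\Gamma,\qquad\text{at energy}\quad \frac{\sigma_c^2}{\nu^2}\sum_k\|F_k\|_F^2, \tag{2}$$
where $\Gamma$ has independent standard Gaussian entries.

## 3 Federated Over-Air Robust ST-miss

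### 3.1 Proposed Algorithm

Let $Q=\hat P_{t-1}$, and complete it to an orthogonal matrix $[Q,Q_\perp]$. For $X\in\mathbb R^{(n-r)\times r}$, define
$$P(X)=(Q+Q_\perp X)(I+X^\top X)^{-1/2},\qquad H_X=Q_\perp^\top-XQ^\top .$$
The rows of $(I+XX^\top)^{-1/2}H_X$ are an orthonormal basis of the complement of $P(X)$, and $H_X(Q+Q_\perp X')=X'-X$. Hence, if $\|X\|,\|X'\|\le x$,
$$\mathrm{dist}(P(X),P(X'))\le\|X-X'\|,\qquad \frac{\|X-X'\|_F}{1+x^2}\le\sqrt r\,\mathrm{rms}(P(X),P(X'))\le\|X-X'\|_F. \tag{3}$$

A node that knows $\mathcal T_i$ can fill in its column for any candidate $X$:
$$\hat\ell_i(X)=\arg\min\{\|H_X\ell\|:\ \ell=y_i\text{ outside }\mathcal T_i\}.$$
Let $R(X)$ be the matrix with columns $H_X\hat\ell_i(X)$. The algorithm transmits local ridge regressions of these residuals. The residuals shrink as the estimate improves, so the amplification can grow while the energy per round stays bounded.

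The inputs are a target accuracy $\epsilon$, the model bounds $\mu,\lambda^\pm,\Delta_t$ of Sec. 3.2, and parameters $\eta,\kappa,\theta,G$ fixed in Sec. 3.5. Set
$$\xi=2\Delta_t\sqrt{\mu r\lambda^+},\qquad \theta_0=15\lambda^+(m+\mu r)/\kappa,\qquad \varrho=\Delta_t\sqrt{\lambda^-}/30,$$
$$\beta_0=1-\eta+3\eta^2,\qquad\beta=\beta_0^2+\eta,\qquad \tau_l=\tfrac12\beta^{l/2}\Delta_t\sqrt{r\lambda^-},\qquad L=\Big\lceil\frac{2\log(\Delta_t/\epsilon)}{\log(1/\beta)}\Big\rceil .$$
Let $\mathrm{clip}$ lower all singular values exceeding $\varrho$ to $\varrho$. It is the Frobenius projection onto the convex set $\{\Xi:\|\Xi\|\le\varrho\}$.

**Algorithm 1 (one time step).**

1. *Support recovery.* For each of its columns, a node finds $\hat s_i$ minimizing $\|s\|_1$ subject to $\|Q_\perp^\top(y_i-s)\|\le\xi$. It uses $\mathcal M_i\cup\{j:|\hat s_{i,j}|>9\xi\}$ as $\mathcal T_i$.
2. *Local coefficients.* Let $Z$ have columns $z_i=Q^\top\hat\ell_i(0)$. Node $k$ computes $\tilde Z_k=Z_k(I+Z_k^\top Z_k/\theta_0)^{-1}$.
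3. *Pilot rounds.* Let $\nu=\kappa\lambda^-/\sqrt n$. The server takes $\hat\Sigma$ to be the symmetric part of $\mathrm{Air}_\nu(Z_k\tilde Z_k^\top/\alpha)$, and broadcasts
$$N=\hat\Sigma^{1/2},\qquad X_0=\mathrm{Air}_{\nu\Delta_t}\big(R_k(0)\tilde Z_k^\top/\alpha\big)\,\hat\Sigma^{-1}.$$
4. *Refinement.* Node $k$ sets
$$\bar Z_k=N^{-1}Z_k,\qquad U_k=\bar Z_k^\top(\bar Z_k\bar Z_k^\top+\theta I)^{-1},\qquad F_k(X)=R_k(X)U_k/G.$$
Start from $\Xi_0=0$. For $l=0,\dots,L-1$, with $\nu_l=\tau_l/\sqrt{\eta d}$, the server computes and broadcasts
$$\Xi_{l+1}=\mathrm{clip}\big(\Xi_l+\eta\,\mathrm{Air}_{\nu_l}(F_k(X_l))\big),\qquad X_{l+1}=X_0+\Xi_{l+1}N^{-1}.$$
5. *Output.* Return $\hat P_t=P(X_L)$ and, locally, $\hat\ell_i=\hat\ell_i(X_L)$.

If a step is undefined, the algorithm returns $Q$. Step 1 and least-squares filling follow the projected compressive sensing approach of [1–3].

### 3.2 Assumptions and Main Result

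**Assumption 3.1 (Incoherence and modeling error).** Every row of $P_t$ has squared norm at most $\mu r/n$. The pairs $(a_i,v_i)$ at time $t$ are independent of each other and of everything before time $t$. The $a_i$ have a common second moment $\Lambda_t$, and
$$\lambda^-I\preceq\Lambda_t\preceq\lambda^+I,\qquad\|a_i\|^2\le\mu r\lambda^+,\qquad \mathbb E v_iv_i^\top\preceq\lambda_vI,\qquad\|v_i\|^2\le r\lambda_v .$$

Put $f=\lambda^+/\lambda^-$ and $\zeta=\sqrt{\lambda_v/\lambda^-}$. The vectors $a_i$ and $v_i$ may be correlated.

**Theorem 3.2 (Federated RST-miss).** *There are absolute constants $C_1,c_1>0$ and a choice of parameters for Algorithm 1 with the following property. Let $n\ge C_1$, define*
$$\Delta_t=10^{2-t}\epsilon_{\rm init}+\tfrac{10}{9}(\Delta+C_1\zeta),$$
*and suppose that the following hold.*

1. ***Initialization and subspace change:*** *$\mathrm{dist}(\hat P_1,P_1)\le\epsilon_{\rm init}$, $\mathrm{dist}(P_{t-1},P_t)\le\Delta$ for all $t$, and $\Delta_2\le0.24$.*
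2. ***Incoherence and batch size:*** *Assumption 3.1 holds and $\alpha\ge C_1\mu fr\log n$.*
3. ***Missing entries and outliers:*** *$|\mathcal T_i|\le0.02\,n/(\mu r)$, and at each time every row index lies in at most $c_1\alpha/f$ of the sets $\mathcal T_i$.*
4. ***Outlier magnitudes:*** *nonzero outlier entries at time $t$ exceed $36\Delta_t\sqrt{\mu r\lambda^+}$ in magnitude.*

*Pick any $\epsilon>0$ with $C_1\zeta\le\epsilon\le\Delta+C_1\zeta$. For every $\sigma_c>0$, with probability at least $1-t_{\max}n^{-10}$, for all $2\le t\le t_{\max}$,*
$$\mathrm{rms}(\hat P_t,P_t)\le\epsilon,\qquad \mathrm{dist}(\hat P_t,P_t)\le\min\big(\sqrt r\,\epsilon,\ \Delta_t/10\big), \tag{4}$$
$$\mathcal E_t\le C\sigma_c^2\,d\;\frac{f(m+\mu r)}{\alpha}\Big(\log\frac{\Delta_t}{\epsilon}+f\Big). \tag{5}$$
*Also, $\|\hat\ell_i-\tilde\ell_i\|\le3\big(\mathrm{dist}(\hat P_t,P_t)\|a_i\|+\|v_i\|\big)$. Time $t$ takes $O(1+\log(\Delta_t/\epsilon))$ rounds of at most $d$ channel uses each.*

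### 3.3 Discussion

**Error.** We have $\Delta_t/10=0.1^{t-1}\epsilon_{\rm init}+(\Delta+C_1\zeta)/9$. So (4) contains the error bound (1), up to the constant multiplying $\zeta$. The other bounds in (4) involve neither $\Delta$ nor $\epsilon_{\rm init}$. For exactly low-rank batches, any accuracy is attained at every $t\ge2$.

**Energy.** For $\mu,f=O(1)$ and $m=O(\alpha/K)$, the bound (5) is of order
$$\frac{\sigma_c^2\,nr}{G_*}\Big(1+\log\frac{\Delta_t}{\epsilon}\Big),\qquad G_*:=\min(K,\alpha/r).$$
In the power method of [1], the noiseless received matrix has squared Frobenius norm at least $cr(\lambda^-)^2$ near convergence. By Cauchy–Schwarz, the nodes spend at least $1/K$ times that much energy. The noise condition for accuracy $\epsilon$ therefore forces energy at least $c\,\sigma_c^2nr/(K\epsilon^2)$ in one iteration.

A limit on power per channel use does not change our energy bound. Repeating each symbol $q$ times, with amplitude divided by $\sqrt q$, leaves (2) unchanged.

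**Assumptions.** The row fraction and batch size scale as $1/f$ and $f$, whereas the analysis in [1] uses $1/f^2$ and $f^2$. Like [1], we need an initial estimate and a lower bound on outlier magnitudes. Our numerical constants differ from theirs and are not optimized, and our algorithm uses the model bounds as inputs.

### 3.4 Guarantee with the exact leading constant

**Definition 3.3.** A random vector $g\in\mathbb R^r$ is *symmetric* if $\mathbb Egg^\top=I$ and its law is invariant under signed permutations of the coordinates. It is *regular* if, in addition, $\Pr(|u^\top g|\le x)\le2x$ for all unit vectors $u$ and all $x>0$.

The uniform law on $[-\sqrt3,\sqrt3]^r$ is regular. Indeed, its one-dimensional marginals are log-concave with unit variance, so their densities are at most $1$.

**Theorem 3.4 (Exact constant).** *Fix $\delta\in(0,1]$. There are $C_1,c_1$ depending only on $\delta$, and a choice of parameters, such that the following holds. In addition to the hypotheses of Theorem 3.2, suppose that:*

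- *each node has $m=\alpha/K$ columns;*
- *$a_i=S_tg_i$, with $S_t$ nonrandom and the $g_i$ i.i.d. and regular;*
- *$\Delta_2^2\,\mu f\log(nK)\le c_1$.*

*Then the conclusions of Theorem 3.2 hold, with $O_\delta(1+\log(\Delta_t/\epsilon))$ rounds and with (5) replaced by*
$$\mathcal E_t\le\frac{2\sigma_c^2d}{G_*}\Big((1+\delta)\log\frac{\Delta_t}{\epsilon}+C_1\mu f^2\Big). \tag{6}$$

### 3.5 Proof of Theorems 3.2 and 3.4

**Parameters.** Take $\delta=1$ for Theorem 3.2. Let $\eta\le1/20$ be a small absolute multiple of $\delta$, and use one of two settings.

- Setting A (Theorem 3.2): $\omega=1$ and $\theta=2\theta_0/\lambda^-$.
- Setting B (Theorem 3.4): $\omega=(\eta/12)^4/4$ and $\theta=\omega\max(m,r)$.

In both, $\kappa$ is a small absolute multiple of $\eta\sqrt\omega$, and $G=\omega\alpha/\theta$. Thus $G=\kappa\alpha/(30f(m+\mu r))$ in Setting A, and $G=G_*$ in Setting B. Finally, take $C_1$ large and $c_1$ small in terms of $\kappa$. In particular,
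$$\zeta\le\kappa\epsilon\le\kappa\Delta_t. \tag{7}$$

**Induction.** We have $\mathrm{dist}(\hat P_1,P_2)\le\Delta_2$ and $\Delta_t/10+\Delta\le\Delta_{t+1}$. So it suffices to condition on the past, assume $\mathrm{dist}(Q,P_t)\le\Delta_t$, and prove the claims at time $t$ with failure probability at most $n^{-10}$. Define
$$X_*=Q_\perp^\top P_t(Q^\top P_t)^{-1},\qquad b_i=Q^\top P_ta_i,\qquad\Sigma=\mathbb Eb_ib_i^\top,\qquad w_i(X)=\hat\ell_i(X)-\tilde\ell_i .$$
Let $B,V,W(X)$ have columns $b_i,v_i,w_i(X)$. Then $P(X_*)$ and $P_t$ have the same span, and
$$\|X_*\|\le1.04\Delta_t,\qquad0.94\lambda^-I\preceq\Sigma\preceq\lambda^+I,\qquad H_X\tilde\ell_i=(X_*-X)b_i+H_Xv_i. \tag{8}$$

The next four lemmas are proved in Appendix A.

**Lemma 3.5 (Local steps).** *Step 1 recovers every $\mathcal T_i$. For $\|X\|\le1$, the vector $w_i(X)$ is supported on $\mathcal T_i$ and is the image of $H_X\tilde\ell_i$ under a linear map of norm at most $2$ that depends only on $H_X$ and $\mathcal T_i$. Moreover,*
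$$\|w_i(X)\|\le4\|I_{\mathcal T_i}^\top H_X^\top H_X\tilde\ell_i\|.$$

**Lemma 3.6 (Concentration).** *With probability at least $1-n^{-11}$:*

- (a) *$BB^\top\preceq(1+\kappa)\alpha\Sigma$, and $\sum_{i:\,j\in\mathcal T_i}b_ib_i^\top\preceq\kappa^2\alpha\Sigma$ for every row $j$.*
- (b) *$\|V+W(0)\|\le3\kappa\Delta_t\sqrt{\alpha\lambda^-}$, $\ \|\Sigma^{-1/2}(Z-B)\|\le\kappa\sqrt\alpha$, and $ZZ^\top\preceq(1+C\kappa)\alpha\Sigma$.*
- (c) *$\tilde\Sigma:=Z\tilde Z^\top/\alpha=(1\pm C\kappa)\Sigma$.*

**Lemma 3.7 (Pilot rounds).** *On that event, except with probability $2e^{-n/2}$, we have $\hat\Sigma=(1\pm C\kappa)\Sigma$ and $\hat\Sigma\succeq\lambda^-I/2$, and $\Xi_*:=(X_*-X_0)N$ satisfies $\|\Xi_*\|\le\varrho$. The pilot rounds use energy at most $C\kappa^{-3}\sigma_c^2df^2(m+\mu r)/\alpha$.*

**Lemma 3.8 (Node weights).** *Put $J_k=\bar Z_kU_k$ and $J=\sum_kJ_k$. On the preceding events, outside a further event of probability at most $n^{-11}$, we have $J=(1\pm\eta)GI$.*

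Fix the data and pilot noise in these events. If $X=X_0+\Xi N^{-1}$ with $\|\Xi\|\le\varrho$, then
$$\|X-X_*\|\le2\varrho\sqrt{2/\lambda^-}\le\Delta_t/10,\qquad\text{and so}\qquad\|X\|\le1. \tag{9}$$
The next lemma holds for all such $X$ at once. This is what lets us reuse one batch in every round.

**Lemma 3.9 (One round).** *For such $X$, put $E=(X_*-X)N$. If $\tau\ge\frac12\epsilon\sqrt{r\lambda^-}$, then*
$$\Big\|\sum_kF_k(X)-E\Big\|_F\le2\eta\|E\|_F+\eta\tau,\qquad\Big(G\sum_k\|F_k(X)\|_F^2\Big)^{1/2}\le(1+2\eta)\|E\|_F+\eta\tau .$$

*Proof.* By (8), $R(X)=E\bar Z+\mathcal R$, where
$$\mathcal R=EN^{-1}(B-Z)+H_X(V+W(X)).$$
For any $n\times r$ matrix $D$, applying Lemma 3.6(a) row by row gives
$$\sum_i\|I_{\mathcal T_i}^\top Db_i\|^2\le\kappa^2\alpha\|D\Sigma^{1/2}\|_F^2.$$
Take $D=H_X^\top(X_*-X)$. Lemma 3.5 and $\|H_X\|\le\sqrt2$ then give $\|W(X)\|_F\le C\kappa\sqrt\alpha\|E\|_F+8\|V\|_F$. By (7), $\|V\|_F\le\sqrt{\alpha r\lambda_v}\le2\kappa\sqrt\alpha\,\tau$. Using Lemma 3.6(b) and $G\theta=\omega\alpha$, we obtain
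$$\|\mathcal R\|_F\le C\kappa\sqrt\alpha\,(\|E\|_F+\tau)\le\tfrac\eta2\sqrt{G\theta}\,(\|E\|_F+\tau).$$

Now $GF_k=EJ_k+\mathcal R_kU_k$. The singular value decomposition of $\bar Z_k$ shows that
$$J_k^2\preceq J_k,\qquad U_k^\top U_k\preceq J_k/\theta,\qquad\|U_k\|\le1/(2\sqrt\theta).$$
The matrix formed by stacking the $U_k$ therefore has norm at most $\sqrt{2G/\theta}$. Together with Lemma 3.8, this proves the first bound. The second follows from
$$\sum_k\|EJ_k\|_F^2\le\mathrm{tr}(EJE^\top)\le(1+\eta)G\|E\|_F^2,\qquad\sum_k\|\mathcal R_kU_k\|_F^2\le\|\mathcal R\|_F^2/(4\theta).\qquad\square$$

**Channel noise.** Put $E_l=\Xi_*-\Xi_l$ and $u_l=\|E_l\|_F^2/\tau_l^2$, so that $u_0\le1$. For $l<L$, Lemma 3.9 applies with $\tau=\tau_l$. Clipping fixes $\Xi_*$ and is nonexpansive. Hence, with $A_l=E_l-\eta\sum_kF_k(X_l)$ and a fresh Gaussian matrix $\Gamma_l$,
$$\|E_{l+1}\|_F\le\|A_l-\eta\nu_l\Gamma_l\|_F,\qquad\|A_l\|_F\le(\beta_0-\eta^2)\|E_l\|_F+\eta^2\tau_l .$$
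Let $v=\eta^2\nu_l^2/\tau_{l+1}^2=\eta/(\beta d)$ and $\chi=\beta_0(\beta_0-\eta^2)/\beta$. Then $1-\chi=(\beta_0\eta^2+\eta)/\beta\ge\eta$, and Cauchy–Schwarz gives
$$\|A_l\|_F^2/\tau_{l+1}^2+vd\le\chi u_l+1-\chi .$$

For $y\sim\mathcal N(a,vI_d)$ and $0<2\psi v<1$,
$$\mathbb Ee^{\psi\|y\|^2}=(1-2\psi v)^{-d/2}\exp\frac{\psi\|a\|^2}{1-2\psi v}\le\exp\frac{\psi(\|a\|^2+vd)}{1-2\psi v}.$$
Choose $\psi=\eta\beta d/2$, so that $2\psi v=\eta^2$. Then
$$\mathbb E[e^{\psi u_{l+1}}\mid\Xi_l]\le\exp\frac{\psi(\chi u_l+1-\chi)}{1-\eta^2}.$$

We claim that $\mathbb Ee^{\psi u_l}\le e^{\psi/(1-\eta)}$ for all $l\le L$. This holds at $l=0$. Since $\chi\le1-\eta^2$, Jensen's inequality reduces the inductive step to $\chi+(1-\chi)(1-\eta)\le1-\eta^2$, which is equivalent to $1-\chi\ge\eta$.

By convexity, the same moment bound holds for $\bar u=L^{-1}\sum_{l<L}u_l$. Markov's inequality now gives
$$u_L\le1+3\eta,\qquad\bar u\le1+3\eta,$$
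except with probability $2e^{-\eta^2d/4}$. For $n\ge C_1$, all the failure probabilities add up to at most $n^{-10}$.

**Error bounds.** By (3) and $\tau_L\le\frac12\epsilon\sqrt{r\lambda^-}$,
$$\sqrt r\,\mathrm{rms}(\hat P_t,P_t)\le\|N^{-1}\|\sqrt{u_L}\,\tau_L\le\sqrt r\,\epsilon .$$
Together with (3) and (9), this proves (4). Lemma 3.5 gives
$$\|\hat\ell_i-\tilde\ell_i\|\le2\|H_{X_L}\tilde\ell_i\|\le2\sqrt2\,\|(I-\hat P_t\hat P_t^\top)\tilde\ell_i\|,$$
which implies the column bound.

**Energy bound.** By (2), Lemma 3.9 and Minkowski's inequality, refinement uses energy at most
$$\frac{\sigma_c^2\eta dL}{G}\big((1+2\eta)\sqrt{\bar u}+\eta\big)^2\le\frac{2\sigma_c^2d}{G}\Big((1+C\eta)\log\frac{\Delta_t}\epsilon+1\Big).$$
Here we used $\beta\le1-\eta+7\eta^2$, so that $\log(1/\beta)\ge\eta-7\eta^2$. Adding the pilot energy and substituting the two values of $G$ proves (5) and (6). $\square$

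## 4 Lower Bound for All Over-Air Schemes

### 4.1 Main Result

**Theorem 4.1.** *Let $g$ be symmetric, $0<\epsilon\le\Delta\le1$, $\delta\in(0,1]$, and $\alpha\ge33\delta^{-2}r\log n$. Fix any division of the columns among the nodes. There is a distribution over instances such that:*

- *$P_1$ is known, the drift is at most $\Delta$, and every row of every $P_t$ has squared norm at most $2r/n$;*
- *$a_i=S_tg_i$, with $I\preceq S_tS_t^\top\preceq2I$ and i.i.d. copies $g_i$ of $g$;*
- *there are no missing entries, outliers or modeling errors.*

*For this distribution and each $t\ge2$, any scheme with $\Pr(\mathrm{rms}(\hat P_t,P_t)\le\epsilon)\ge1-p$ satisfies*
$$\mathbb E\,\mathcal E_t\ge\frac{2\sigma_c^2d}{(1+\delta)G_*}\Big((1-p-n^{-10})\log\frac\Delta\epsilon-9\Big). \tag{10}$$
*If instead, with probability at least $1-p$, both $\mathrm{rms}(\hat P_t,P_t)\le\epsilon$ and $\mathcal E_t\le\mathcal E$, then (10) holds with $(1+Kp)\mathcal E$ on the left.*

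Since $\mathrm{rms}\le\mathrm{dist}$, the theorem also applies to accuracy $\epsilon$ in $\mathrm{dist}$.

**Corollary 4.2 (Minimum energy).** *Fix $\delta\in(0,1)$. Consider the instances allowed by Theorem 3.4 for $\delta/2$, with $g$ uniform on $[-\sqrt3,\sqrt3]^r$, $\mu=3$, $\lambda^-=1$, $\lambda^+=2$ and $\epsilon_{\rm init}=\zeta=0$. For a sufficiently large $C_\delta$, suppose that*
$$n\ge C_\delta,\quad K\le n^4,\quad2\le t\le n^4,\quad\alpha\ge C_\delta r\log n,\quad\Delta^2\log n\le1/C_\delta,\quad0<\epsilon\le\Delta/C_\delta.$$
*Let $\mathcal E^*$ be the infimum of budgets $\mathcal E$ for which some scheme, on every such instance, has $\mathrm{rms}(\hat P_t,P_t)\le\epsilon$ and $\mathcal E_t\le\mathcal E$ with probability at least $1-n^{-6}$. Then*
$$\mathcal E^*=(1\pm\delta)\,\frac{2\sigma_c^2\,r(n-r)}{\min(K,\alpha/r)}\,\log\frac\Delta\epsilon .$$

*Proof.* Apply Theorems 3.4 and 4.1 with $\delta/2$. Here $\Delta_t=10\Delta/9$, $p=n^{-6}$ and $Kp\le n^{-2}$. The additive terms are absorbed because $\log(\Delta/\epsilon)\ge\log C_\delta$. $\square$

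### 4.2 An inequality for channels with feedback

Feedback lets nodes learn about each other's data and then align their signals. The following lemma bounds the benefit of doing so.

**Lemma 4.3.** *Let $\Theta$ be a random vector independent of the channel noise, and let each $\Theta_k$ be a function of $\Theta$. Suppose that every symbol of node $k$ is a function of $\Theta_k$ and of earlier channel outputs. If $Y$ is the output sequence and the expected total energy is $\bar{\mathcal E}<\infty$, then*
$$I(\Theta;Y)^2\le\frac{\bar{\mathcal E}}{2\sigma_c^2}\sum_kI(\Theta_k;Y).$$

*Proof.* Hold each symbol for one unit of continuous time $u$. This gives signals $x_k(u)$ with sum $x(u)$. Let $\mathcal Y(u)=\int_0^ux+\sigma_c\mathcal B(u)$, where $\mathcal B$ is a standard Brownian motion. The unit increments of $\mathcal Y$ form $Y$. The remaining Brownian bridges are independent of $(\Theta,Y)$, so replacing $Y$ by $\mathcal Y$ changes none of the mutual informations.

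Write $\langle a,b\rangle=\mathbb E\int a(u)b(u)\,du$, with associated norm $|\cdot|$, and set
$$\hat x(u)=\mathbb E[x(u)\mid\mathcal Y_{[0,u]}],\qquad\hat x^k(u)=\mathbb E[x(u)\mid\mathcal Y_{[0,u]},\Theta_k].$$
Kadota, Zakai and Ziv [14] proved that, for any input of finite expected energy that depends on a message $\Theta$ and on the past output,
$$2\sigma_c^2I(\Theta;\mathcal Y)=|x-\hat x|^2.$$
Applied conditionally on $\Theta_k$, this gives $2\sigma_c^2I(\Theta;\mathcal Y\mid\Theta_k)=|x-\hat x^k|^2$. The chain rule and orthogonality of conditional expectations then yield
$$2\sigma_c^2I(\Theta_k;\mathcal Y)=|\hat x^k-\hat x|^2 .$$
Since $x_k(u)$ is a function of $(\Theta_k,\mathcal Y_{[0,u]})$,
$$|x-\hat x|^2=\sum_k\langle x_k,x-\hat x\rangle=\sum_k\langle x_k,\hat x^k-\hat x\rangle\le\bar{\mathcal E}^{1/2}\Big(\sum_k|\hat x^k-\hat x|^2\Big)^{1/2}.$$
Squaring proves the lemma. $\square$

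### 4.3 Proof of Theorem 4.1

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{(n-r)\times r}\cong\mathbb R^d$. We use two published inequalities.

- *Gaussian correlation* [15]. For closed symmetric convex sets $\mathcal A_j$, we have $\gamma(\bigcap_j\mathcal A_j)\ge\prod_j\gamma(\mathcal A_j)$.
- *Entropic Brascamp–Lieb* [16]. If orthogonal projections satisfy $\sum_k\Pi_k\preceq\bar GI$, then every probability law $\nu$ satisfies $\sum_k\mathrm{KL}(\Pi_k\nu\,\|\,\Pi_k\gamma)\le\bar G\,\mathrm{KL}(\nu\,\|\,\gamma)$. The usual statement assumes a weighted decomposition of the identity. It applies after adding the spectral decomposition of $\bar GI-\sum_k\Pi_k$, whose terms can then be dropped.

**The instance.** Choose $Q$ with orthonormal columns and all squared row norms equal to $r/n$, that is, an equal-norm tight frame. Let
$$\mathcal A=\{\Gamma:\ \|\Gamma\|\le3\sqrt n,\ \ \|e_j^\top Q_\perp\Gamma\|^2\le2r\text{ for all }j\}.$$
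Under $\gamma$, we have $\mathbb E\|\Gamma\|\le\sqrt{2n}$ and $\mathbb E\|e_j^\top Q_\perp\Gamma\|^2\le r$. Each of the $n+1$ constraints thus has probability at least $1/2$, and $\gamma(\mathcal A)\ge2^{-n-1}\ge8^{-d}$. For $\pi=\gamma(\cdot\mid\mathcal A)$, it follows that $\mathrm{KL}(\pi\|\gamma)\le d\log8$.

Draw $\Gamma_2,\Gamma_3,\dots$ independently from $\pi$. Using this fixed $Q$ in the definition of $P(X)$, set
$$X^{(1)}=0,\qquad X^{(t)}=\frac{\Delta}{6\sqrt n}\Gamma_t,\qquad P_t=P(X^{(t)}),\qquad y_i=(Q+Q_\perp X^{(t)})g_i .$$
Then $\|X^{(t)}\|\le\Delta/2$, so (3) gives the drift bound. Each row of $P_t$ has norm at most $(1+\sqrt2/6)\sqrt{r/n}\le\sqrt{2r/n}$. Finally, $y_i=P_tS_tg_i$ with $S_t=(I+X^{(t)\top}X^{(t)})^{1/2}$.

**Energy bounds information.** Fix $t$. Reveal to everyone the entire past, all random seeds, and the current vectors $g_i$. This side information $\mathcal U$ is independent of $\Gamma_t$. Let $\Pi_k$ project onto the span of the $g_i$ at node $k$. Given $\mathcal U$, that node's data is a function of $\Gamma_t\Pi_k$.

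By symmetry, $\mathbb E\Pi_k$ is a multiple of $I$. Taking traces gives $\sum_k\mathbb E\Pi_k\preceq(\alpha/r)I$. Fact A.1 and the trivial bound $\sum_k\Pi_k\preceq KI$ show that, with probability at least $1-n^{-10}$,
$$\sum_k\Pi_k\preceq\bar GI,\qquad\bar G=(1+\delta)G_*. \tag{11}$$

We may assume $\mathbb E\mathcal E_t<\infty$. Condition on a value of $\mathcal U$ satisfying (11), and put $\mathcal I=I(\Gamma_t;Y)$. Let $\pi_Y$ be the posterior law of $\Gamma_t$, and let $\Pi_k$ act by right multiplication. Then
$$\sum_kI(\Gamma_t\Pi_k;Y)\le\sum_k\mathbb E\,\mathrm{KL}(\Pi_k\pi_Y\|\Pi_k\gamma)\le\bar G\,\mathbb E\,\mathrm{KL}(\pi_Y\|\gamma)=\bar G\big(\mathcal I+\mathrm{KL}(\pi\|\gamma)\big).$$
Lemma 4.3 now gives
$$\mathbb E[\mathcal E_t\mid\mathcal U]\ge\frac{2\sigma_c^2}{\bar G}\cdot\frac{\mathcal I^2}{\mathcal I+d\log8}\ge\frac{2\sigma_c^2}{\bar G}\,(\mathcal I-d\log8). \tag{12}$$

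**Accuracy requires information.** Fix a possible output $\hat P$. By (3), the set of $\Gamma\in\mathcal A$ for which $\hat P$ is $\epsilon$-accurate has Frobenius diameter at most $15\sqrt{nr}\,\epsilon/\Delta$. Comparing with Lebesgue measure, a ball of radius $x$ has $\gamma$-measure at most $(x\sqrt{e/d})^d$. So this set has $\pi$-measure at most
$$8^d(35\epsilon/\Delta)^d=(280\epsilon/\Delta)^d.$$

Let $q_{\mathcal U}$ be the conditional success probability. Data processing, applied to the success indicator, gives Fano's inequality
$$\mathcal I\ge q_{\mathcal U}\,d\log\frac{\Delta}{280\epsilon}-\log2 .$$
Hence $\mathcal I-d\log8\ge d\,(q_{\mathcal U}\log(\Delta/\epsilon)-9)$. Substituting in (12) and averaging over the event (11) proves (10).

For the last claim, silence a node for the rest of time $t$ as soon as its next symbol would take its own energy above $\mathcal E$. Successful runs are unchanged, and all other runs use energy at most $K\mathcal E$. Apply (10) to this modified scheme. $\square$

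## 5 Conclusions and Future Work

Federated over-air RST-miss can be solved without a drift floor, at any channel noise level, with energy logarithmic in the ratio of drift to accuracy. For bounded $\mu$ and $f$ and comparable node sizes, this energy is order-optimal. In the setting of Corollary 4.2, its leading constant is optimal too.

Three questions remain open here. The first is whether the factor $\sqrt r$ in the drift-free bound on $\mathrm{dist}$ can be removed when $\zeta>0$. The second is the exact constant for very unequal node sizes. The third is the minimum energy when the downlink is also noisy.

## Appendix A. Proof of Key Lemmas

**Fact A.1 (Matrix Chernoff [17]).** Let $M_i$ be independent $q\times q$ matrices with $0\preceq M_i\preceq\bar RI$, and let $0<x\le1$. If $\sum\mathbb EM_i\preceq\nu I$, then $\sum M_i\preceq(1+x)\nu I$ except with probability $q\exp(-x^2\nu/(3\bar R))$. If $\sum\mathbb EM_i\succeq\nu I$, then $\sum M_i\succeq(1-x)\nu I$ except with the same probability.

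**Fact A.2 (Parallel sums [18]).** For $M\succeq0$ and $\theta>0$, let $h_\theta(M)=M(I+M/\theta)^{-1}$. Then
$$x^\top h_\theta(M)x=\min_u\{u^\top Mu+\theta\|x-u\|^2\},$$
and the following hold.

1. $M-M^2/\theta\preceq h_\theta(M)\preceq M$, and $0\preceq h_\theta(M)\preceq\theta I$.
2. If $M\succeq\sum_jM_j$ with $M_j\succeq0$, and $\theta\ge\sum_j\theta_j$, then $h_\theta(M)\succeq\sum_jh_{\theta_j}(M_j)$.
3. For $s>0$, $\min(1,s)h_\theta(M)\preceq h_{s\theta}(M)\preceq\max(1,s)h_\theta(M)$.
4. If a square matrix $T$ has singular values in $[s_1,s_2]$ with $s_1>0$, then
$$Th_{\theta/s_2^2}(M)T^\top\preceq h_\theta(TMT^\top)\preceq Th_{\theta/s_1^2}(M)T^\top.$$

Item 1 is a scalar inequality for the eigenvalues. The others follow from the variational formula, using the substitution $u\mapsto T^\top u$ for item 4. In the notation of Algorithm 1,
$$Z_k\tilde Z_k^\top=h_{\theta_0}(Z_kZ_k^\top),\qquad\theta J_k=h_\theta(\bar Z_k\bar Z_k^\top).$$

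**Proof of Lemma 3.5.** For any index set $\mathcal T$,
$$\|I_{\mathcal T}^\top Q\|\le\sqrt{|\mathcal T|\mu r/n}+\Delta_t.$$
Let $k_0=\lfloor0.02n/(\mu r)\rfloor$, and suppose first that $k_0\ge1$. The restricted isometry constant of $Q_\perp^\top$ of order $2k_0$ is at most $0.44^2<0.2$. Candès [19] shows that, under this condition, $\ell_1$ minimization recovers a $k_0$-sparse vector to within $8.5\xi$ from measurements with error at most $\xi$.

The vector $y_i-\tilde\ell_i$ is supported on $\mathcal T_i$, and (7) gives $\|Q_\perp^\top\tilde\ell_i\|\le\xi$. Outlier entries exceed $18\xi$, so thresholding at $9\xi$ recovers $\mathcal T_i$. If $k_0=0$, then $\mathcal T_i$ is empty and $\hat s_i=0$, so the conclusion still holds.

We have $\|I_{\mathcal T_i}^\top Q\|\le0.39$. For $w$ supported on $\mathcal T_i$ and $\|X\|\le1$, it follows that
$$\|H_Xw\|\ge(\sqrt{1-0.39^2}-0.39)\|w\|\ge\|w\|/2 .$$
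The vector $-H_Xw_i(X)$ is the orthogonal projection of $H_X\tilde\ell_i$ onto the range of $H_XI_{\mathcal T_i}$. This proves the claim about the linear map. It also gives
$$\|w_i\|^2/4\le\|H_Xw_i\|^2=-w_i^\top H_X^\top H_X\tilde\ell_i,$$
and Cauchy–Schwarz on $\mathcal T_i$ proves the last claim. $\square$

**Proof of Lemma 3.6.** Write $w_i=w_i(0)$, so that $z_i=b_i+Q^\top(v_i+w_i)$. By Lemma 3.5, the triples $(b_i,v_i,w_i)$ are independent. The vector $Q_\perp^\top\tilde\ell_i$ has norm at most $\xi$ and second moment at most $4\Delta_t^2\lambda^+I$. Therefore
$$\|w_i\|^2\le16\Delta_t^2\mu r\lambda^+,\qquad\mathbb Ew_iw_i^\top\preceq16\Delta_t^2\lambda^+I_{\mathcal T_i}I_{\mathcal T_i}^\top. \tag{13}$$
Since $(1+5\Delta_t)^2\le5$, we also have
$$\|z_i\|^2\le5\mu r\lambda^+,\qquad\mathbb Ez_iz_i^\top\preceq5\lambda^+I. \tag{14}$$

We apply Fact A.1 a total of $n+4$ times. Each exponent is at least $c\kappa^3\alpha/(\mu fr)$ in magnitude. So the total failure probability is at most $n^{-11}$ for large $C_1$.

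(a) The vectors $\Sigma^{-1/2}b_i$ have second moment $I$ and squared norm at most $\mu fr$. Apply Fact A.1 to their full sum with $x=\kappa$. For each row, apply it with $x=1$ and $\nu=\kappa^2\alpha/2\ge c_1\alpha/f$.

(b) By (7), (13) and the row condition,
$$\mathbb EVV^\top\preceq\kappa^2\Delta_t^2\alpha\lambda^-I,\qquad\mathbb EW(0)W(0)^\top\preceq\kappa^2\Delta_t^2\alpha\lambda^-I. \tag{15}$$
Fact A.1 with $x=1$ bounds each of $\|V\|$ and $\|W(0)\|$ by $\kappa\Delta_t\sqrt{2\alpha\lambda^-}$. This proves the first claim. The second follows from $3\Delta_t\le\sqrt{0.94}$, and the third then follows from (a).

(c) The upper bound follows from (b) and Fact A.2(1). For the lower bound, split each node's columns into at most $(m+\mu r)/(\mu r)$ groups of size at most $\lceil\mu r\rceil\le2\mu r$. For a group $\mathcal S$, let $M_{\mathcal S}=\sum_{i\in\mathcal S}z_iz_i^\top$. Independence and (14) give
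$$\mathbb EM_{\mathcal S}^2\preceq5\mu r\lambda^+\,\mathbb EM_{\mathcal S}+(\mathbb EM_{\mathcal S})^2\preceq15\mu r\lambda^+\,\mathbb EM_{\mathcal S}.$$
With $\theta'=15\mu r\lambda^+/\kappa$, Fact A.2(1) yields $\mathbb Eh_{\theta'}(M_{\mathcal S})\succeq(1-\kappa)\mathbb EM_{\mathcal S}$.

By (15), $\mathbb E(Z-B)(Z-B)^\top\preceq\kappa^2\alpha\Sigma$. The triangle inequality in $L^2$ then gives $\mathbb EZZ^\top\succeq(1-\kappa)^2\alpha\Sigma$. The independent matrices $\Sigma^{-1/2}h_{\theta'}(M_{\mathcal S})\Sigma^{-1/2}$ have norm at most $16\mu fr/\kappa$. Fact A.2(2) and Fact A.1 with $x=\kappa$ now give
$$\alpha\tilde\Sigma\succeq\sum_{\mathcal S}h_{\theta'}(M_{\mathcal S})\succeq(1-\kappa)^4\alpha\Sigma.\qquad\square$$

**Proof of Lemma 3.7.** Except with probability $2e^{-n/2}$, both pilot Gaussian matrices have norm at most $3\sqrt n$. Then $\|\hat\Sigma-\tilde\Sigma\|\le3\kappa\lambda^-$, which proves the claims about $\hat\Sigma$.

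Since $H_{X_*}P_t=0$, we have $R(0)=X_*Z+H_{X_*}(V+W(0))$. Consequently,
$$-\Xi_*=\Big[X_*(\tilde\Sigma-\hat\Sigma)+\alpha^{-1}H_{X_*}(V+W(0))\tilde Z^\top+\nu\Delta_t\Gamma\Big]N^{-1}.$$
We have $\tilde Z\tilde Z^\top\preceq ZZ^\top\preceq2\alpha\hat\Sigma$, so $\|\tilde Z^\top N^{-1}\|\le\sqrt{2\alpha}$. Each of the three terms therefore contributes at most $C\kappa\Delta_t\sqrt{\lambda^-}$. For small $\kappa$, this gives $\|\Xi_*\|\le\varrho$.

For the energy, note that $\|\tilde Z_k\|^2\le\theta_0/4$ and $\|Z\|_F^2\le2\alpha r\lambda^+$. Since $\tilde\ell_i$ is feasible in the definition of $\hat\ell_i(0)$,
$$\|R(0)\|_F\le\|X_*B\|_F+\|V\|_F\le C\Delta_t\sqrt{\alpha r\lambda^+}.$$
By (2), each pilot round costs at most $C\sigma_c^2\theta_0r\lambda^+/(\nu^2\alpha)$. Substituting $\theta_0$ and $\nu$ completes the proof. $\square$

**Proof of Lemma 3.8.** In Setting A, $\|N^{-1}\|^2\le2/\lambda^-$. Fact A.2 gives
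$$\alpha N^{-1}\tilde\Sigma N^{-1}\preceq\theta J\preceq N^{-1}ZZ^\top N^{-1}.$$
By Lemmas 3.6 and 3.7, $\theta J=(1\pm C\kappa)\alpha I$. This proves the claim, because $G=\alpha/\theta$.

In Setting B, let $\Phi=[g_1,\dots,g_\alpha]$, $x=\eta/12$, and $J^\Phi=\sum_kh_\theta(\Phi_k\Phi_k^\top)/\theta$. We first show that $J^\Phi=(1\pm6x)GI$, and then pass from $\Phi$ to $\bar Z$. The three probabilistic estimates below each fail with probability at most $n^{-12}$.

*Upper bound on $J^\Phi$.* Each summand is dominated by the projection onto the range of $\Phi_k$. The argument for (11) therefore gives $J^\Phi\preceq(1+x)GI$.

*Lower bound on $J^\Phi$.* At each node, form $q=\lfloor m/m'\rfloor$ disjoint groups of $m'=\min(m,r)$ columns. Put $\theta'=\theta/q\le2\omega r$. For one group, let $M=\sum_ig_ig_i^\top$ and $J'=M(M+\theta'I)^{-1}$. Also let $Y_i=(M-g_ig_i^\top+\theta'I)^{-1}$. By the Sherman–Morrison formula,
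$$\mathrm{tr}\,J'=\sum_i\frac{g_i^\top Y_ig_i}{1+g_i^\top Y_ig_i}.$$

Call $i$ *good* if $g_i^\top Y_ig_i\ge\frac12x^2\,\mathrm{tr}\,Y_i$. If $i$ is not good, then the eigenvectors $u$ of $Y_i$ with $|u^\top g_i|\le x$ carry more than half of its trace. Since $Y_i$ is independent of $g_i$, regularity and Markov's inequality bound the probability of this by $4x$.

If $\mathrm{tr}\,J'<(1-x)r$, then
$$\mathrm{tr}\,Y_i\ge\mathrm{tr}(M+\theta'I)^{-1}=(r-\mathrm{tr}\,J')/\theta'\ge x/(2\omega).$$
In that case every good $i$ has $g_i^\top Y_ig_i\ge x^3/(4\omega)=1/x$, and contributes at least $1-x$ to the trace. As $m'\le r$, we conclude in all cases that $\mathrm{tr}\,J'\ge(1-x)\cdot\#\{\text{good }i\}$. By symmetry,
$$\mathbb EJ'\succeq(1-5x)(m'/r)I.$$
Now $Kqm'/r\ge\alpha/(2r)$ and $Km'/r=G$. Fact A.2(2), followed by Fact A.1 over all $Kq$ groups, gives
$$J^\Phi\succeq q^{-1}\sum_{\text{groups}}J'\succeq(1-6x)GI.$$

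*Passing to $\bar Z$.* Write $Z':=\Sigma^{-1/2}Z=O\Phi+D$. Here $O=\Sigma^{-1/2}Q^\top P_tS_t$ is orthogonal and $D=\Sigma^{-1/2}(Z-B)$. Put $\kappa'=\kappa/\sqrt\omega$. Lemma 3.6(b) gives $\|D\|\le\kappa'\sqrt{G\theta}$.

By (7) and (13), the independent columns of $D$ have squared norm at most $C\Delta_t^2\mu fr$ and second moment at most $C\Delta_t^2fI$. Apply Fact A.1 at each node with $\nu=\kappa^2\max(m,r)/2$ and relative deviation $1$. Since $\Delta_t^2\mu f\log(nK)\le c_1$, a union bound gives
$$\max_k\|D_k\|\le\kappa'\sqrt\theta .$$

For an $r\times\alpha$ matrix $A$, let $T_A\succeq I$ be block diagonal with blocks $I+A_k^\top A_k/\theta$. For every vector $u$,
$$u^\top\sum_kh_\theta(A_kA_k^\top)\,u=\|T_A^{-1/2}A^\top u\|^2.$$
The bound on the $D_k$ and the triangle inequality give $T_{Z'}=(1\pm3\kappa')T_{O\Phi}$. Combining this with the bounds on $\|D\|$ and $J^\Phi$ gives
$$\sum_kh_\theta(Z'_kZ_k'^\top)=\big(1\pm(\eta/2+C\kappa')\big)G\theta I.$$

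Finally, $\bar Z=N^{-1}\Sigma^{1/2}Z'$, and all singular values of $N^{-1}\Sigma^{1/2}$ lie within $C\kappa$ of $1$. By Fact A.2(3) and (4), this adds at most $C\kappa$ to the relative error. The choice of $\kappa$ gives $J=(1\pm\eta)GI$. $\square$
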